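# Lower bounds for Riemannian Newton methods with two strongly repulsive orbitals on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how Riemannian Newton methods for energies of Kohn–Sham type depend on a large repulsion strength $\kappa$. We consider the local quartic interaction on an interval, with Neumann or (anti)periodic boundary conditions, any bounded potential, and the polar or qR retraction. The spectral gap at the ground state is then uniform in $\kappa$. For one orbital, Newton's method converges quadratically once the energy error is below a fixed threshold.

For two orbitals and small $\varepsilon\ge\kappa^{-1/2}$, we construct initial guesses with residual $O(\varepsilon)$ and energy error $O(\varepsilon^2)$ from which it needs at least $c(\kappa\varepsilon^2)^{1/4}$ steps to halve the error. This concerns exact solves, the Armijo rule, and a gradient safeguard with a small threshold. Near the ground state, a residual of order $\kappa^{-1/2}$ turns out to be the sharp requirement for uniform quadratic convergence. Any method that keeps the energy and its quadratic model at most $O(\varepsilon^2)$ above the minimum needs $c(\kappa\varepsilon^2)^{1/6}$ steps, and an example attains this bound up to a logarithm. Treating the mean-field potential as a separate unknown restores uniform quadratic convergence from the same initial guesses.

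## 1. Introduction

Ground states of Kohn–Sham type models minimize an energy over $p$-tuples of orthonormal orbitals, and the Gross–Pitaevskii model corresponds to $p=1$. Altmann, Peterseim, and Stykel [APS23] treat both by a Riemannian Newton method on the infinite-dimensional Grassmann manifold. They prove that the Hessian at the ground state is positive if the interaction is repulsive and there is a spectral gap. In their Gross–Pitaevskii experiment with a harmonic trap, three Newton steps take the residual from below $10^{-2}$ to below $10^{-8}$ for each of the interaction strengths $\kappa=10,100,1000$, while the competing methods slow down. This suggests a convergence theory that is uniform in $\kappa$. For the quartic interaction on an interval with Neumann or (anti)periodic conditions, we show that such a theory exists for one orbital and fails for two, whatever the bounded potential.

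Convergence of Newton methods for a fixed discretized Kohn–Sham type problem is proved in [ZBJ15, DZZ20], and a regularized variant for multicomponent condensates is proposed in [AHPS24]. For $p=1$, the influence of $\kappa$ on the conditioning of the Hessian is analyzed in [ZZ26]. Worst-case lower bounds for Newton's method, as in [CGT17], use objectives built for that purpose. We are not aware of an earlier lower bound in terms of $\kappa$ on the number of Newton steps for a Kohn–Sham type energy.

The closest earlier idea is the classical one that straight steps are short in a steep curved valley [Ros60, Mar78]; see [Jar13] for a quantitative result in finite dimensions. Here the valley consists of the frames that have the ground state density. The finite-dimensional argument does not apply, because this valley has infinite dimension and codimension and contains directions of arbitrarily small curvature. We replace it by a topological obstruction. A step can follow the valley only if its pointwise length stays close to a prescribed positive profile, whereas orthogonality forces its tangential component to have a zero. The resulting transition layer has a cost of Modica–Mortola type [MM77].

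Section 2 establishes bounds on the ground state that are uniform in $\kappa$, and Section 3 quantifies the obstruction. Section 4 contains the lower bounds for two orbitals. The exponent of $\kappa$ is $1/4$ for [APS23, Alg. 1] with exact solves, $1/6$ for conjugate gradient (CG) and trust-region variants, and $1/10$ for MINRES with a kinetic energy preconditioner. Where the descent test of that algorithm is used, its threshold is assumed to be small. Section 5 gives three uniform convergence results. Section 6 presents an explicit example and shows that the exponent $1/6$ is optimal for the class of steps to which it applies.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|=\|\cdot\|_0$ for the $L^2$ inner product and norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\cdot\|_j$ for the $H^j$-norm, $j=1,2$. The relation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants depend only on a bound for the potential and on the parameters $\sigma,\beta$ of Section 4. Throughout, $\kappa\ge\kappa_0\geq1$ and $0<\delta\le\delta_0\leq 1$. The thresholds $\kappa_0$ and $\delta_0$, and those implied by the word "small", depend on the same quantities.

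## 2. The Energy Functional and its Ground State

Let $p\in\{1,2\}$ and $\Omega=(0,p)$. In the *Neumann case*, we set $\tilde V=W=H^1(\Omega)$. In the *Bloch case*, we set
$$\tilde V=\{v\in H^1(\Omega): v(p)=(-1)^{p-1}v(0)\},\qquad W=\{h\in H^1(\Omega): h(p)=h(0)\}.$$
In both cases, $\tilde V\cdot\tilde V\subset W$ and $W\cdot\tilde V\subset\tilde V$. The norm of $W^*$ is denoted by $\|\cdot\|_{-1}$. For $v,w\in H^1(\Omega)$ and $h\in W$, we have
$$\|v\|_\infty^2\lesssim\|v\|\|v\|_1,\qquad \|vw\|_1\lesssim\|v\|_\infty\|w\|_1+\|v\|_1\|w\|_\infty,\qquad \|h\|^2\le\|h\|_{-1}\|h\|_1. \tag{2.1}$$

### 2.1. Energy, retraction, and density

Elements of $V=\tilde V^p$ are row vectors, and $[\![v,w]\!]=\int_\Omega v^Tw\,dx$. For $\vartheta\in L^\infty(\Omega)$, we minimize
$$\mathcal E(\phi)=\frac12\|\phi'\|^2+\int_\Omega\vartheta\rho\,dx+\frac\kappa4\|\rho\|^2,\qquad \rho=\rho(\phi)=|\phi|^2, \tag{2.2}$$
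on $\mathrm{St}=\{\phi\in V:[\![\phi,\phi]\!]=I_p\}$. This is the energy of [APS23] with $\varGamma(\rho)=\kappa\rho^2/2$.

The horizontal space at $\phi$ is $\mathcal H_\phi=\{d\in V:[\![\phi,d]\!]=0\}$, with projection $P_\phi v=v-\phi[\![\phi,v]\!]$. For $d\in\mathcal H_\phi$, the polar retraction reads
$$\mathcal R(\phi,d)=(\phi+d)(I_p+G)^{-1/2},\qquad G=[\![d,d]\!].$$
The qR retraction differs only by an orthogonal factor, so all results hold for it as well. We measure errors by
$$\operatorname{dist}(\phi,\psi)=\min_{Q\in \mathrm O(p)}\|\phi-\psi Q\|.$$
Since $\|\mathcal R(\phi,d)-\phi\|^2=2\operatorname{tr}(I_p-(I_p+G)^{-1/2})\le\operatorname{tr}G$, a step $d$ covers a distance of at most $\|d\|$.

The step changes the density by
$$\Delta=n+u,\qquad n=2\phi\cdot d,\qquad u=u(d)=|d|^2+(\phi+d)\big((I_p+G)^{-1}-I_p\big)(\phi+d)^T. \tag{2.3}$$
All three functions have mean zero. Put $s=\|d\|_\infty$ and $\alpha=|d|^2-\phi G\phi^T$. If $\|\phi\|_1+\|d\|_1\lesssim1$, then $|G|\le\|d\|^2$ gives
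$$\|u\|_{L^1}\lesssim\|d\|^2,\qquad\|u\|\lesssim s\|d\|,\qquad\|u\|_1\lesssim s\|d\|_1,\qquad\|u-\alpha\|_\infty\lesssim s^3. \tag{2.4}$$

To produce prescribed changes of the density, we use
$$w_h=P_\phi(h\phi),\qquad Th=\phi\cdot w_h=\rho h-\phi[\![\phi,h\phi]\!]\phi^T .$$
The operator $T$ is symmetric on $L^2(\Omega)$ and annihilates constants.

**Lemma 2.1.** *Let $\phi\in\mathrm{St}$ satisfy $\|\phi\|_1\lesssim1$ and $\rho\ge1/2$. On functions of mean zero, $T$ is invertible, and*
$$(h,Th)=\|w_h\|^2\asymp\|h\|^2,\qquad \|Th\|_j\asymp\|h\|_j\quad(j=-1,0,1).$$
*If $\|\phi\|_2\lesssim1$, the last relation also holds for $j=2$.*

*Proof.* Orthonormality gives $\int(\phi(x)\cdot\phi(y))^2dy=\rho(x)$, and therefore
$$(h,Th)=\frac12\iint(h(x)-h(y))^2(\phi(x)\cdot\phi(y))^2\,dx\,dy.$$
By uniform Hölder continuity, $\phi(x)\cdot\phi(y)\ge1/4$ for $|x-y|\le c$. Divide $\Omega$ into a fixed number of equal intervals of length at most $c/2$. The double integral controls the variance of $h$ on each pair of adjacent intervals, and hence on $\Omega$. This proves the statements in $L^2$. The cases $j=1,2$ follow from $\rho h=Th+\phi[\![\phi,h\phi]\!]\phi^T$, and $j=-1$ follows by duality. ∎

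### 2.2. Uniform bounds for the ground state

We use a classical fact from Sturm–Liouville theory [Zet05, Ch. 4]. For every real integrable potential, the Neumann eigenvalues are simple, the lowest periodic eigenvalue is simple, and the second antiperiodic eigenvalue is smaller than the third. Thus $\lambda_p<\lambda_{p+1}$ in all our cases.

**Theorem 2.2 (Uniform gap).** *The energy (2.2) has a minimizer $\phi_*$, unique up to $\mathrm O(p)$. It spans the $p$ lowest eigenfunctions of the form*
$$a(v,w)=(v',w')+(Uv,w),\qquad U=2\vartheta+\kappa(\rho_*-1),\qquad\rho_*=\rho(\phi_*).$$
*Moreover, $\rho_*\ge3/4$, $\|U\|+\|\phi_*\|_2\lesssim1$, and $\lambda_{p+1}-\lambda_p\gtrsim1$. For $\phi\in\mathrm{St}$ and $r=\rho(\phi)-\rho_*$, the energy error splits as*
$$J(\phi):=\mathcal E(\phi)-\mathcal E(\phi_*)=K(\phi)+I(\phi),\qquad I(\phi)=\frac\kappa4\|r\|^2, \tag{2.5}$$
*where $K(\phi)=\frac12\big(a(\phi,\phi)-a(\phi_*,\phi_*)\big)$ satisfies*
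$$K(\phi)\asymp\|P_{\phi_*}\phi\|_1^2\asymp e(\phi)^2,\qquad e(\phi):=\min_{Q\in\mathrm O(p)}\|\phi-\phi_*Q\|_1. \tag{2.6}$$

*Proof.* We maximize over potentials, in the spirit of [Lie83]. For $v\in L^2(\Omega)$, let $\Sigma(v)$ be the sum of the $p$ lowest eigenvalues of $-\partial^2+2\vartheta+v$. The eigenvalues are weakly sequentially continuous in $v$, since $L^2$ embeds compactly into $W^*$. Also $\Sigma(v)\le C(1+\|v\|)$. Hence $\Sigma(v)-\int v-\|v\|^2/(2\kappa)$ attains its maximum. Due to the gap, $\Sigma$ is differentiable, and its gradient is the density of the $p$ lowest eigenfunctions. At the maximizer, these form a frame $\phi_*$ with $v=\kappa(\rho_*-1)$.

Expanding $\|r\|^2$ gives (2.5), and Ky Fan's principle gives $K\ge0$. So $\phi_*$ is a minimizer. We compare it with the frame $1$ or $(\cos\frac{\pi x}2,\sin\frac{\pi x}2)$, which has density one. This yields $\|\phi_*\|_1^2+\kappa\|\rho_*-1\|^2\lesssim1$. By (2.1), $\|\rho_*-1\|_\infty\lesssim\kappa^{-1/4}$, so that $\rho_*\ge3/4$.

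Next, $a(\phi_*,w_v)=0$ and $(\phi_*',(v\phi_*)')=\|v'\|^2/(2\kappa)+\int v|\phi_*'|^2$. Lemma 2.1 therefore implies
$$\|v\|^2\lesssim(v,Tv)\lesssim\|v\|(1+\|\phi_*'\|_\infty).$$
The eigenvalue equation gives $\|\phi_*'\|_\infty^2\lesssim\|\phi_*\|_2\lesssim1+\|v\|$. Hence $\|v\|+\|\phi_*\|_2\lesssim1$. The gap is a positive, weakly sequentially continuous function of $U$, so it is bounded below on bounded subsets of $L^2$.

Finally, write $\phi=\phi_*S+\phi^\perp$ with $\phi^\perp=P_{\phi_*}\phi$. Then $S^TS=I_p-[\![\phi^\perp,\phi^\perp]\!]$ and
$$2K(\phi)=\sum_{j\le p}(\lambda_p-\lambda_j)\big(1-(SS^T)_{jj}\big)+a(\phi^\perp,\phi^\perp)-\lambda_p\|\phi^\perp\|^2 .$$
The sum lies between $0$ and $C\|\phi^\perp\|^2$. By the gap and the bound on $U$, the remaining part is comparable to $\|\phi^\perp\|_1^2$. Since $S$ is within $\|\phi^\perp\|^2$ of an orthogonal matrix, (2.6) and uniqueness follow. ∎

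In particular, the hypotheses of [APS23, Th. 4.3] hold with a gap independent of $\kappa$. We will work in the sublevel sets
$$\mathcal S_\delta=\{\phi\in\mathrm{St}:J(\phi)\le\delta^2\}.$$
There we have $e(\phi)+\sqrt\kappa\|r\|\lesssim\delta$, and Lemma 2.1 applies.

### 2.3. Gradient and Hessian

Let $A(\phi)$ be the matrix with entries $a(\phi_i,\phi_j)$. For $d,w\in\mathcal H_\phi$ and $v\in L^2(\Omega)$, define
$$\begin{aligned}
g(w)&=a(\phi,w)+\kappa(r,\phi\cdot w),\\
b(d,w)&=a(d,w)-(dA(\phi),w),\\
c_v(d,w)&=(v,d\cdot w)-(d[\![\phi,v\phi]\!],w),\\
H^v(d,w)&=b(d,w)+2\kappa(\phi\cdot d,\phi\cdot w)+c_v(d,w).
\end{aligned}$$
Then $g$ and $H:=H^{\kappa r}$ are the Riemannian gradient and Hessian of [APS23, Sect. 3.2] in weak form. Indeed, $2\vartheta+\kappa\rho=U+\kappa r+\kappa$, and the constant cancels.

We write $\operatorname{grad}\mathcal E(\phi)$ for the horizontal $L^2$-representative of $g$, if it exists, and call its $L^2$-norm the residual. The dual norm of $(\mathcal H_\phi,\|\cdot\|_1)$ is denoted by $\|\cdot\|_*$. For $\|\phi\|_1\lesssim1$, we have
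$$|c_v(d,w)|\lesssim\|v\|_{-1}\|d\|_1\|w\|_1,\qquad|c_v(d,w)|\lesssim\|v\|\|d\|_\infty\|w\|. \tag{2.7}$$

When estimating at a given $\phi$, we rotate $\phi_*$ so that $\|\phi-\phi_*\|_1=e(\phi)$. With $\Lambda_*=A(\phi_*)$, we then have $a(\phi_*,w)=(\phi_*\Lambda_*,w)$ for all $w\in V$.

**Lemma 2.3.** *Let $e(\phi)\le\epsilon$ with $\epsilon$ small. For $w\in\mathcal H_\phi$ and $h\in W$,*
$$|a(\phi,w)|\lesssim\epsilon\|w\|_1,\qquad b(w,w)\asymp\|w\|_1^2, \tag{2.8}$$
$$a(\phi,w_h)=\tfrac12(r',h')+\int_\Omega\omega h\,dx,\qquad\|\omega\|_{L^1}\lesssim\epsilon,\qquad\|\omega\|\lesssim\epsilon(1+\|\phi'\|_\infty), \tag{2.9}$$
*with $\omega$ independent of $h$. If also $\phi_+=\mathcal R(\phi,d)$ satisfies $e(\phi_+)\le\epsilon$, then*
$$\|d\|_1\lesssim\epsilon,\qquad K(\phi_+)-K(\phi)=a(\phi,d)+\tfrac12b(d,d)+O(\epsilon^2\|d\|^2). \tag{2.10}$$

*Proof.* The first bound follows from $a(\phi,w)=a(\phi-\phi_*,w)+((\phi_*-\phi)\Lambda_*,w)$. At $\phi_*$, the form $b$ is coercive by the gap. This persists at $\phi$, since $|A(\phi)-\Lambda_*|\lesssim\epsilon$ and $\|w-P_{\phi_*}w\|_1\lesssim\epsilon\|w\|$.

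The product rule gives
$$a(\phi,w_h)=\tfrac12(\rho',h')+\int_\Omega\big(|\phi'|^2+U\rho-\phi A(\phi)\phi^T\big)h\,dx .$$
The corresponding expression at $\phi_*$ vanishes. Subtracting it yields (2.9).

For (2.10), note that $\phi+d=\phi_+[\![\phi,\phi_+]\!]^{-1}$. This is unchanged if $\phi_+$ is rotated so that $\|\phi_+-\phi\|_1\le2\epsilon$. Hence $\|d\|_1\lesssim\epsilon$. Furthermore, $a(\phi_+,\phi_+)=\operatorname{tr}\big((I_p+G)^{-1}A(\phi+d)\big)$, and $A(\phi+d)=A(\phi)+O(\epsilon^2)$ by (2.8). Expanding the inverse completes the proof. ∎

## 3. The Geometry of the Sublevel Sets

In this section and the next, $p=2$. We first show that no nonzero direction preserves the density to both first and second order.

**Theorem 3.1 (No straight lines).** *Let $\phi\in\mathrm{St}$ with $1/2\le\rho\lesssim1$. Then every $d\in\mathcal H_\phi$ satisfies*
$$\|d\|_\infty^2\lesssim\|\alpha\|_\infty+\|n\|_\infty^2 .$$

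*Proof.* Denote the right-hand side by $X$. The continuous function $f=\phi_1d_2-\phi_2d_1$ has mean zero, so it vanishes at some point $x_0$. Since $\rho|d|^2=f^2+n^2/4$, we get $|d(x_0)|^2\lesssim X$. After a common rotation of $\phi$ and $d$, we may assume $\phi_2(x_0)=0$. Then
$$\rho(x_0)G_{11}=|d(x_0)|^2-\alpha(x_0)\lesssim X .$$
As $G$ is positive semidefinite, we have pointwise
$$G_{22}\phi_2^2\le2\phi G\phi^T+2G_{11}\phi_1^2\lesssim|d|^2+X.$$
In addition,
$$\phi_2^2|d|^2=\phi_2^2d_1^2+(n/2-\phi_1d_1)^2\lesssim d_1^2+X.$$
Multiplying the former inequality by $\phi_2^2$ and integrating gives $G_{22}\int\phi_2^4\lesssim G_{11}+X\lesssim X$. Since $\int\phi_2^4\ge1/2$, we obtain $\operatorname{tr}G\lesssim X$. The claim follows from $|d|^2\le\alpha+\rho\operatorname{tr}G$. ∎

The energy controls the density only in $L^2$. Passing from the maximum norm to $L^2$ costs one power of $s=\|d\|_\infty$, and Section 6 shows that this loss cannot be avoided.

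**Lemma 3.2.** *Let $\phi$ and $\phi_+=\mathcal R(\phi,d)$ belong to $\mathcal S_\delta$. Then $\|d\|_1+\sqrt\kappa\|\Delta\|\lesssim\delta$, and*
$$\sqrt\kappa\,s^3\lesssim\kappa\|\Delta\|^2+\kappa\|n\|^2+\|d\|_1^2, \tag{3.1}$$
$$s^5\lesssim\big(\|\Delta\|_{-1}+\|n\|_{-1}\big)\|d\|_1^3, \tag{3.2}$$
$$J(\phi_+)-J(\phi)=g(d)+\tfrac12H(d,d)+\tfrac\kappa4\big(\|\Delta\|^2-\|n\|^2\big)+O\big(\delta\sqrt\kappa s^3+\delta^2s^2\big). \tag{3.3}$$

*Proof.* The first assertion follows from (2.5) and (2.10). In particular, $s$ is small. Theorem 3.1, (2.4), and $\|n\|_\infty\lesssim s$ give $s^2\lesssim\|u\|_\infty+s\|n\|_\infty$. Thus one of the functions $F=u$ and $F=sn$ satisfies $\|F\|_\infty\gtrsim s^2$. Both satisfy
$$\|F\|_1\lesssim s\|d\|_1,\qquad\|F\|_j\le\|\Delta\|_j+\|n\|_j\quad(j=0,-1).$$
From $\|F\|_\infty^2\lesssim\|F\|\|F\|_1$ we get $s^3\lesssim(\|\Delta\|+\|n\|)\|d\|_1$, which implies (3.1). Similarly, $\|F\|_\infty^4\lesssim\|F\|_{-1}\|F\|_1^3$ implies (3.2).

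For (3.3), we combine (2.10) with the identities
$$I(\phi_+)-I(\phi)=\tfrac\kappa2(r,n+u)+\tfrac\kappa4\|\Delta\|^2,$$
$$g(d)+\tfrac12H(d,d)=a(\phi,d)+\tfrac12b(d,d)+\tfrac\kappa2(r,n+\alpha)+\tfrac\kappa4\|n\|^2,$$
and use $\kappa|(r,u-\alpha)|\lesssim\delta\sqrt\kappa s^3$. ∎

The slow initial guesses are frames that already have the correct density.

**Lemma 3.3.** *For every small $\varepsilon>0$ there is $\phi^\varepsilon\in\mathrm{St}$ with*
$$\rho(\phi^\varepsilon)=\rho_*,\qquad J(\phi^\varepsilon)\lesssim\varepsilon^2,\qquad\|\operatorname{grad}\mathcal E(\phi^\varepsilon)\|\lesssim\varepsilon,\qquad\operatorname{dist}(\phi^\varepsilon,\phi_*)\asymp\varepsilon .$$

*Proof.* Horizontality consists of four linear conditions. Hence there is $f\in\operatorname{span}\{\cos(j\pi x):0\le j\le4\}$ with $\|f\|=1$ such that $\xi=f\,(-\phi_{*,2},\phi_{*,1})$ belongs to $\mathcal H_{\phi_*}$.

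Let $W_2$ be the algebra of $H^2$-functions with Neumann or periodic boundary conditions, respectively. For $h\in W_2$ of mean zero, put $d=\varepsilon\xi+w_h$. Since $\phi_*\cdot\xi=0$, this step changes the density by $2Th+u(d)$. By (2.3), $u$ has Lipschitz constant $O(\varepsilon)$ on an $H^2$-ball of radius $O(\varepsilon)$. Lemma 2.1 shows that
$$h\mapsto-\tfrac12T^{-1}u(\varepsilon\xi+w_h)$$
is a contraction of the ball $\|h\|_2\le\varepsilon$. Its fixed point satisfies $\|h\|_2\lesssim\varepsilon^2$.

The frame $\phi^\varepsilon=\mathcal R(\phi_*,d)$ has density $\rho_*$, lies in the domain of $-\partial^2+U$, and satisfies $\|\phi^\varepsilon-\phi_*\|_2\lesssim\varepsilon$. This bounds $J$, the distance, and
$$\operatorname{grad}\mathcal E(\phi^\varepsilon)=P_{\phi^\varepsilon}\big((-\partial^2+U)(\phi^\varepsilon-\phi_*)+(\phi_*-\phi^\varepsilon)\Lambda_*\big).$$
Finally, $\operatorname{dist}(\phi^\varepsilon,\phi_*)\ge\|P_{\phi_*}\phi^\varepsilon\|=\|d(I_2+G)^{-1/2}\|\gtrsim\varepsilon$. ∎

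## 4. Lower Bounds for Riemannian Newton Methods

At an iterate $\phi$, [APS23, Alg. 1] solves $H(\psi,\cdot)=-g$ for $\psi\in\mathcal H_\phi$, exactly or inexactly. If it finds no direction that passes the descent test $-g(\psi)\ge\eta\|\psi\|^2$, it takes $\psi=-\operatorname{grad}\mathcal E(\phi)$. Backtracking then produces $d=t\psi$ with $t\in(0,1]$ such that $\phi_+=\mathcal R(\phi,d)$ satisfies the Armijo condition
$$D:=J(\phi)-J(\phi_+)\ge-\sigma g(d)\ge0, \tag{4.1}$$
where $\sigma\in(0,1/2]$. A gradient step requires $\operatorname{grad}\mathcal E(\phi)\in V$, and our bounds hold for as long as a run is defined. In the Bloch case with smooth (anti)periodic data, all iterates are smooth and no breakdown occurs.

We distinguish four types of steps.

- **(N)** $d=t\psi$ with $t\in(0,1]$ and $H(\psi,\cdot)=-g$, and (4.1) holds.
- **(M)** $g(d)+\frac12H(d,d)\le\delta^2$.
- **(R)** $d=t\psi$ with $t\in(0,1]$ and $\|H(\psi,\cdot)+g\|_*\le\beta\|g\|_*$, for a fixed $\beta>0$.
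- **(G)** $d=-t\operatorname{grad}\mathcal E(\phi)$ satisfies (4.1), and the inequality $H\ge\frac12b$ fails at $\phi$.

No definiteness of $H$ is assumed in (N), (M), or (R).

**Theorem 4.1 (Limited progress).** *Let $p=2$ and $L=\kappa\delta^2\ge1$. Let $\phi^0,\dots,\phi^N\in\mathcal S_\delta$ satisfy $\phi^{k+1}=\mathcal R(\phi^k,d^k)$ with $d^k\in\mathcal H_{\phi^k}$. Then*
$$\operatorname{dist}(\phi^N,\phi^0)\lesssim\begin{cases}\delta N^{2/3}L^{-1/6}&\text{if all steps are of type (N) or (G)},\\ \delta NL^{-1/6}&\text{if all steps are of type (M) or (G)},\\ \delta NL^{-1/10}&\text{if all steps are of type (R) or (G)}.\end{cases}$$

The proof rests on two lemmas. In both, $\phi,\phi_+\in\mathcal S_\delta$, and we abbreviate $I=I(\phi)$ and $I_+=I(\phi_+)$. The first bounds the length of a Newton step by quantities that can be summed along a run.

**Lemma 4.2.** *There is a constant $C_1$ such that every step of type (N) satisfies*
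$$\sqrt\kappa\,s^3\le C_1(I-I_+)+C\big(D+\delta^2\kappa^{-1/4}\big).$$

*Proof.* We first show that $m=n+tr$ is small. This function belongs to $W$ and has mean zero. Testing $H(d,\cdot)+tg=0$ with $w_m$ gives
$$a(d,w_m)+t\,a(\phi,w_m)+\kappa(m,Tm)=(dA(\phi),w_m)-c_{\kappa r}(d,w_m). \tag{4.2}$$
By (2.7), the right-hand side is $O(\delta\|m\|+\delta s\sqrt\kappa\|m\|)$. Since $d'\cdot\phi=\frac12n'-d\cdot\phi'$, we have
$$a(d,w_m)=\tfrac12(n',m')-(d\cdot\phi',m')+O(\delta\|m\|_\infty).$$
We split $\phi'=(\phi-\phi_*)'+\phi_*'$ in the middle term. The first part contributes $O(\delta s\|m'\|)$. After integration by parts, the second contributes $O(\delta\|m\|_\infty)$, because $\|\phi_*\|_2\lesssim1$. Moreover, (2.9) gives $a(\phi,w_m)=\frac12(r',m')+O(\delta\|m\|_\infty)$.

Inserting these estimates into (4.2) and using Lemma 2.1, we obtain
$$Z^2:=\|m'\|^2+\kappa\|m\|^2\lesssim\delta\|m\|_\infty+\delta sZ .$$
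By (2.1), $\|m\|_\infty\lesssim\kappa^{-1/4}Z$. Hence
$$\sqrt\kappa\|m\|\lesssim\delta\tau,\qquad\tau:=s+\kappa^{-1/4}\lesssim1. \tag{4.3}$$

It follows that
$$a(\phi,d)=g(d)-\tfrac\kappa2(r,n)=g(d)+\tfrac12t\kappa\|r\|^2+O(\delta^2\tau).$$
We insert this into the expansion in (2.10), whose left-hand side equals $I-I_+-D$. Since $|g(d)|\le D/\sigma$, we find
$$Y:=t\kappa\|r\|^2+b(d,d)\le2(I-I_+)+C(D+\delta^2\tau). \tag{4.4}$$

Now we estimate the right-hand side of (3.1). By (2.8), (4.3), and $t\le1$,
$$\|d\|_1^2+\kappa\|n\|^2\lesssim Y+\delta^2\tau.$$
Since $|H(d,d)|=t|g(d)|\lesssim D$, identity (3.3) yields
$$\kappa\|\Delta\|^2\lesssim\kappa\|n\|^2+D+\delta\sqrt\kappa s^3+\delta^2\tau .$$
For small $\delta$, the term $\delta\sqrt\kappa s^3$ is absorbed in (3.1), and $\sqrt\kappa s^3\le C_2(Y+D+\delta^2\tau)$. Together with (4.4), this gives
$$\sqrt\kappa s^3\le2C_2(I-I_+)+C\big(D+\delta^2s+\delta^2\kappa^{-1/4}\big).$$
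Young's inequality gives $C\delta^2s\le\frac12\sqrt\kappa s^3+C'\delta^3\kappa^{-1/4}$. The claim follows with $C_1=4C_2$. ∎

The second lemma shows that gradient steps are short and increase $I$ by at most a multiple of the energy decrease.

**Lemma 4.3.** *Every step of type (G) satisfies $\|d\|\lesssim\delta^2L^{-1/4}$ and $I_+-I\le CD$.*

*Proof.* Since $H\ge\frac12b$ fails, (2.7) and (2.8) imply $\kappa\|r\|_{-1}\gtrsim1$. Write $\gamma=\operatorname{grad}\mathcal E(\phi)=\gamma_0+\gamma_1$, where $\gamma_1=\kappa w_r$ and $\gamma_0$ represents $a(\phi,\cdot)$ on $\mathcal H_\phi$. Condition (4.1) reads $\sigma t\|\gamma\|^2\le D\le\delta^2$.

We have $n=-2t(\phi\cdot\gamma_0+\kappa Tr)$. Here $\|\phi\cdot\gamma_0\|_{-1}\lesssim\delta$, because $(\phi\cdot\gamma_0,h)=a(\phi,w_h)$. Lemma 2.1 and (2.4) therefore give
$$t\lesssim\|n\|_{-1}\lesssim\|\Delta\|+\|u\|_{L^1}\lesssim\delta\kappa^{-1/2}+\|d\|^2,\qquad\|d\|^2\le t\delta^2/\sigma .$$
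For small $\delta$, this implies $t\lesssim\delta\kappa^{-1/2}$ and $\|d\|^2\lesssim\delta^3\kappa^{-1/2}=\delta^4L^{-1/2}$.

For the second claim, we show that $\gamma_0$ and $\gamma_1$ do not cancel. The equation $-\phi''+U\phi=\gamma_0+\phi A(\phi)$ yields $\|\phi'\|_\infty\lesssim1+\|\gamma_0\|$. Also, $\|\gamma_1\|\asymp\kappa\|r\|\gtrsim1$. By (2.9),
$$(\gamma_0,\gamma_1)=\kappa a(\phi,w_r)\ge-C\delta(1+\|\gamma_0\|)\kappa\|r\|\ge-C\delta\big(\|\gamma_0\|^2+\|\gamma_1\|^2\big).$$
Hence $\|\gamma_0\|\lesssim\|\gamma\|$. Finally, (2.8) and (2.10) give
$$I_+-I\le K(\phi)-K(\phi_+)\le-a(\phi,d)=t(\gamma_0,\gamma)\le Ct\|\gamma\|^2\le CD.\qquad∎$$

*Proof of Theorem 4.1.* In the first case, we may assume $N\le L^{1/4}\le\kappa^{1/4}$, since $\mathcal S_\delta$ has diameter $O(\delta)$. By Lemma 4.3, steps of type (G) satisfy $0\le C_1(I-I_+)+CD$. We add these inequalities to those of Lemma 4.2. The terms $I-I_+$ and $D$ telescope, which leaves
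$$\sqrt\kappa\sum_{\text{type (N)}}\|d^k\|_\infty^3\lesssim\delta^2(1+N\kappa^{-1/4})\lesssim\delta^2 .$$
By Hölder's inequality, the steps of type (N) have total length $O(\delta N^{2/3}L^{-1/6})$. Those of type (G) have total length $O(\delta^2NL^{-1/4})$, which obeys the same bound because $N\le L^{1/4}$.

For a step of type (M), identity (3.3) gives $\kappa\|n\|^2\lesssim\delta^2+\delta\sqrt\kappa s^3$. Then (3.1) implies $\sqrt\kappa s^3\lesssim\delta^2$, that is, $s\lesssim\delta L^{-1/6}$.

For a step of type (R), we have $\|H(d,\cdot)\|_*\lesssim\|g\|_*\lesssim\sqrt\kappa\delta$. Consequently, for all $h\in W$,
$$\kappa|(Tn,h)|=|H(d,w_h)-b(d,w_h)-c_{\kappa r}(d,w_h)|\lesssim\sqrt\kappa\delta\|h\|_1 .$$
Lemma 2.1 yields $\|n\|_{-1}\lesssim\delta\kappa^{-1/2}$, and (3.2) gives $s\lesssim\delta L^{-1/10}$. In the last two cases, we conclude by summing the step lengths and using Lemma 4.3. ∎

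To apply the theorem to [APS23, Alg. 1], we assume that $\eta$ is small enough that
$$\eta\|w\|^2\le\tfrac12b(w,w)\qquad\text{for all }\phi\in\mathcal S_{\delta_0},\ w\in\mathcal H_\phi. \tag{4.5}$$
By (2.8), this restriction does not depend on $\kappa$. Inner iterations start from zero, may stop after any number of steps, and use a preconditioner whose norm is uniformly equivalent to $\|\cdot\|_1$.

**Corollary 4.4 (Iteration counts).** *Let $p=2$, let $\varepsilon$ be small with $\kappa\varepsilon^2\ge1$, and let $\phi^0=\phi^\varepsilon$. Suppose that $\operatorname{dist}(\phi^N,\phi_*)\le\frac12\operatorname{dist}(\phi^0,\phi_*)$. Under (4.5), the iterates of [APS23, Alg. 1] satisfy*
$$N\gtrsim\begin{cases}(\kappa\varepsilon^2)^{1/4}&\text{with exact solves},\\(\kappa\varepsilon^2)^{1/6}&\text{with CG},\\(\kappa\varepsilon^2)^{1/10}&\text{with MINRES}.\end{cases}$$
*The second bound also holds for every iteration with $\mathcal E(\phi^k)\le\mathcal E(\phi^0)$ whose steps do not increase the quadratic model. This includes the accepted steps of trust-region and cubic regularization methods based on $H$.*

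*Proof.* Choose $\delta=C\varepsilon$ with $C\ge1$ and $\phi^0\in\mathcal S_\delta$. All iterates remain in $\mathcal S_\delta$, and $\operatorname{dist}(\phi^N,\phi^0)\gtrsim\delta$. It remains to identify the step types.

Exact solutions and CG iterates satisfy $H(\psi,\psi)=-g(\psi)$. For an accepted CG direction, the model thus changes by $t(1-t/2)g(\psi)\le0$, which gives type (M). MINRES does not increase the preconditioned residual, which gives type (R).

If $H$ is positive definite, MINRES iterates satisfy $H(\psi,\psi)\le-g(\psi)$; see [LR22, Property (III)]. By (4.5), all three solvers therefore pass the descent test whenever $H\ge\frac12b$. Hence every gradient step is of type (G), and Theorem 4.1 applies. ∎

*Remark 4.5 (Discretization).* For a conforming Galerkin discretization with exact quadrature, the discrete quadratic model and retraction are restrictions of the continuous ones. The bound of Theorem 4.1 for steps of type (M) thus holds on every mesh with the same constant.

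*Remark 4.6 (Higher dimensions).* Consider $\Omega\times\Omega'$, where $\Omega'$ is a small fixed interval or square with Neumann conditions and $\vartheta$ depends only on $x\in\Omega$. Frames depending only on $x$ reproduce (2.2) with $\kappa/|\Omega'|$ in place of $\kappa$. If the first nonzero transversal eigenvalue exceeds $\lambda_3-\lambda_1\lesssim1$, the splitting (2.5) shows that the ground state and its gap are unchanged. Gradients, Krylov iterates with the preconditioner $1-\nabla^2$, and unique solutions of the Newton equation preserve this class of frames. The lower bounds therefore also occur in dimensions two and three.

## 5. Convergence Uniformly in the Interaction Strength

In this section, $p\in\{1,2\}$ and $e=e(\phi)$ is small. The exact correction is
$$z=\phi_*S-\phi\in\mathcal H_\phi,\qquad S=[\![\phi,\phi_*]\!]^{-1}=I_p+O(e),$$
for which $\mathcal R(\phi,z)$ is a ground state. By (2.3), $\zeta:=r+2\phi\cdot z$ equals $-u(z)$. For $w\in\mathcal H_\phi$, we have $a(\phi+z,w)=(zS^{-1}\Lambda_*S,w)$. Together with (2.4) and (2.10), this yields
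$$\|z\|_1\lesssim e,\quad\|\zeta\|_1\lesssim e^2,\quad|a(\phi,w)+b(z,w)|\lesssim e^2\|w\|,\quad a(\phi,z)=-2K(\phi)+O(e^3). \tag{5.1}$$

**Lemma 5.1.** *Let $v\in L^2(\Omega)$, and let $e$ and $\nu=\|v\|_{-1}$ be small. Then $H^v\ge\frac12b$. If $H^v(\psi,\cdot)=-g$, then $\phi_+=\mathcal R(\phi,\psi)$ and $v_+=\kappa(r+2\phi\cdot\psi)$ satisfy*
$$e(\phi_+)+\|\psi-z\|_1+\|v_+\|_{-1}+\kappa^{-1/2}\|v_+\|\lesssim e(e+\nu),$$
$$\|\rho(\phi_+)-\rho_*-v_+/\kappa\|_1\lesssim e^2 .$$

*Proof.* Coercivity follows from (2.7) and (2.8). For $y=\psi-z$, we have $v_+=\kappa(\zeta+2\phi\cdot y)$. By (5.1), the equation for $\psi$ takes the form
$$b(y,w)+(v_+,\phi\cdot w)=\ell(w),\qquad\|\ell\|_*\lesssim e^2+\nu(e+\|y\|_1).$$
Testing with $w_h$ and using Lemma 2.1 gives $\|v_+\|_{-1}\lesssim\|y\|_1+\|\ell\|_*$. Testing with $y$ then gives
$$b(y,y)+\frac{\|v_+\|^2}{2\kappa}=\tfrac12(v_+,\zeta)+\ell(y)\lesssim(\|y\|_1+\|\ell\|_*)(e^2+\|\ell\|_*).$$
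Hence $\|y\|_1+\kappa^{-1/2}\|v_+\|\lesssim e^2+\|\ell\|_*$, and the term $\nu\|y\|_1$ can be absorbed. Since $P_{\phi_*}(\phi+\psi)=P_{\phi_*}y$, relation (2.6) yields $e(\phi_+)\lesssim\|y\|_1$. The last claim is the bound (2.4) for $u(\psi)$. ∎

Newton's method corresponds to $v=\kappa r$. For this choice, the lemma gives the converse of Corollary 4.4.

**Theorem 5.2 (Sharp residual tolerance).** *There is $c>0$ such that the following holds. If $\phi^0\in\mathcal S_{\delta_0}$ and $\|\operatorname{grad}\mathcal E(\phi^0)\|\le c\kappa^{-1/2}$, then the exact undamped Newton iterates are defined, and*
$$\mu_k=\sqrt\kappa\,e(\phi^k)+\kappa\|\rho(\phi^k)-\rho_*\|_{-1}$$
*satisfies $\mu_{k+1}\le C\mu_k^2\le\mu_k/2$. If $\sigma<1/2$ and (4.5) holds, these are the iterates of [APS23, Alg. 1] with exact solves.*

*Proof.* Let $\nu=\kappa\|r\|_{-1}$ at $\phi^0$. Testing $g$ with $w_h$ gives $\nu\lesssim\|g\|_*+e$. By (5.1),
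$$g(z)=a(\phi,z)+\tfrac\kappa2(r,\zeta-r)\le-2K(\phi)+Ce^2(e+\nu).$$
Since $K\asymp e^2$ and $e$ is small, these two bounds imply $e+\nu\lesssim\|g\|_*\leq c\kappa^{-1/2}$. Thus $\mu_0\lesssim c$. Lemma 5.1 with $v=\kappa r$ gives, at each iterate,
$$\mu_{k+1}\lesssim\sqrt\kappa\,e(e+\nu)+\kappa e^2\lesssim\mu_k^2 .$$
The first claim follows by induction. The same lemma and (5.1) show that $J(\phi_+)\lesssim\mu_k^2J(\phi)$ and
$$g(\psi)=a(\phi,\psi)-2I(\phi)+\tfrac12(r,v_+)=-2J(\phi)\big(1+O(\mu_k)\big).$$
For $\sigma<1/2$, the full step therefore satisfies (4.1). It passes the descent test because $H\ge\frac12b$. ∎

For $p=2$, the order $\kappa^{-1/2}$ cannot be relaxed. If a residual tolerance satisfies $\sqrt\kappa\,\mathrm{tol}(\kappa)\to\infty$, we apply Corollary 4.4 with $\varepsilon=c\min\{\mathrm{tol}(\kappa),1\}$. The number of steps needed to halve the error then tends to infinity.

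The term $\kappa e^2$ in the proof arises because the next Hessian uses the density after retraction. It disappears if the potential is an independent unknown, a device familiar from penalty and primal-dual methods [Gou89, CGM99]. Given $(\phi^k,\mathcal V^k)$, we replace the mean-field potential $\kappa\rho(\phi^k)$ by $\mathcal V^k$ in the Hessian and leave the gradient unchanged. With the resulting direction $\psi^k$, we set
$$\phi^{k+1}=\mathcal R(\phi^k,\psi^k),\qquad\mathcal V^{k+1}=\kappa\big(\rho(\phi^k)+2\phi^k\cdot\psi^k\big). \tag{5.2}$$
Each step requires one linear system of the same form as before.

**Theorem 5.3 (Independent potential).** *For the iteration (5.2), let $\theta_k=e(\phi^k)+\|\mathcal V^k-\kappa\rho_*\|_{-1}$. If $\theta_0$ is small, then $\theta_{k+1}\le C\theta_k^2\le\theta_k/2$. For small $\varepsilon$, this applies to $\phi^0=\phi^\varepsilon$ and $\mathcal V^0=\kappa\rho(\phi^0)$, for all $\kappa\ge\kappa_0$.*

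*Proof.* The modified Hessian is $H^v$ with $v=\mathcal V^k-\kappa\rho_*$, so Lemma 5.1 applies inductively. For the stated initial guess, $v=0$ and $\theta_0\lesssim\varepsilon$. ∎

For a single orbital, the density determines the state locally, and no modification is needed.

**Theorem 5.4 (One orbital).** *Let $p=1$ and $\phi\in\mathcal S_{\delta_0}$. Then the exact undamped Newton step is defined and satisfies $J(\phi_+)\lesssim J(\phi)^2$.*

*Proof.* Put $\delta^2=J(\phi)$ and $\|w\|_\kappa^2=\|w'\|^2+\kappa\|w\|^2$. Since $r=(\phi-\phi_*)(\phi+\phi_*)$ and $|\phi+\phi_*|\gtrsim1$, we have $\|\phi-\phi_*\|_\kappa+\|z\|_\kappa\lesssim\delta$. Hence $\|r\|_\infty\lesssim\delta$ and, by (2.4), $\sqrt\kappa\|\zeta\|\lesssim\delta^2$. Moreover,
$$|c_{\kappa r}(d,w)|\lesssim\delta\|d\|_\kappa\|w\|_\kappa,\qquad 2\kappa\|\phi w\|^2\ge\kappa\|w\|^2,$$
so that $H(w,w)\gtrsim\|w\|_\kappa^2$. By (5.1), the difference $y=\psi-z$ satisfies
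$$-H(y,w)=a(\phi,w)+b(z,w)+\kappa(\zeta,\phi w)+c_{\kappa r}(z,w)=O(\delta^2\|w\|_\kappa).$$
Thus $\|y\|_\kappa\lesssim\delta^2$. As $\phi_+$ is the normalization of $S\phi_*+y$, we conclude that $J(\phi_+)\lesssim\|\phi_+-\phi_*\|_\kappa^2\lesssim\delta^4$. ∎

## 6. An Explicit Example

Consider the Bloch case with $p=2$ and $\vartheta=0$, and identify a frame with the complex function $\phi_1+i\phi_2$. For every $\kappa$, the ground state is $\phi_*=e^{i\pi x/2}$, with $\rho_*=1$ and spectral gap $2\pi^2$.

For a real $1$-periodic function $\chi\in H^1$, put $\phi_\chi=e^{i(\pi x/2+\chi)}$. Then $|\phi_\chi|=1$ and $\int\phi_\chi^2=0$, so that
$$\phi_\chi\in\mathrm{St},\qquad J(\phi_\chi)=\tfrac12\|\chi'\|^2,\qquad\operatorname{dist}(\phi_\chi,\phi_*)^2=4-2\Big|\int_\Omega e^{i\chi}dx\Big| .$$
Hence the smooth frame
$$\phi^\varepsilon(x)=\exp\big(i\pi x/2+i\varepsilon\cos2\pi x\big) \tag{6.1}$$
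has all the properties in Lemma 3.3. Here the initial guess, its residual, its energy error, the ground state, and the gap are all independent of $\kappa$. The iteration counts of Corollary 4.4 nevertheless diverge.

The same example shows how far the general bound for steps of type (M) can be improved.

**Theorem 6.1 (Optimality of the exponent $1/6$).** *There is a constant $C$ such that, for small $\varepsilon$, $\kappa\varepsilon^2\ge1$, and $\delta=C\varepsilon$, the frame (6.1) can be joined to $\phi_*$ within $\mathcal S_\delta$ by*
$$O\big((\kappa\varepsilon^2)^{1/6}\log(2\kappa\varepsilon^2)\big)$$
*steps of type (M).*

*Proof.* We decompose the phase into increments of almost constant modulus. Set
$$y=\cos2\pi x,\qquad M=\lceil(\kappa\varepsilon^2)^{1/6}\rceil,\qquad\ell=\lceil\log_2M\rceil,\qquad\tau=\frac1{2M^2}\le2^{-\ell}.$$
For $0\le j\le\ell$, divide $[-1,1]$ into $2^j$ equal intervals. Let $f_j$ map each interval to its midpoint, and extend $f_j$ by constants outside $[-1,1]$. Let $F_j(y)$ be the mean of $f_j$ over $(y-\tau,y+\tau)$, and put $F_{\ell+1}(y)=y$. These functions are odd, $F_0=0$, and $\int_{-1}^1|F_j'|^2\lesssim1/\tau$. The phases
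$$\chi_{m,j}=\frac\varepsilon M\big(my+F_j(y)\big),\qquad0\le m<M,\quad0\le j\le\ell+1,$$
therefore satisfy $\|\chi_{m,j}'\|\lesssim\varepsilon$. In reverse lexicographic order, and omitting repetitions, they lead from $\varepsilon y$ to $0$ in $M(\ell+1)$ steps.

Consider an increment $\xi=\frac\varepsilon M(F_{j-1}-F_j)(y)$. For $j\le\ell$, we have $|\xi|\le q:=2^{-j}\varepsilon/M$, with equality unless $y$ is within $\tau$ of a jump of $f_j$. There are fewer than $2^j$ jumps, and $|y'|\gtrsim2^{-j/2}$ near each of them. The exceptional set in $\Omega$ thus has measure $O(4^j\tau)$. For $j=\ell+1$, we have $|\xi|\le2\varepsilon/M^2$ and set $q=0$. In both cases,
$$\|\cos\xi-\cos q\|\le\tfrac12\|\xi^2-q^2\|\lesssim\varepsilon^2M^{-3}\le\varepsilon\kappa^{-1/2}. \tag{6.2}$$

Let $\phi$ be the current frame, let $\mu\ge1/2$ be the mean of $\cos\xi$, and put $d=\phi(e^{i\xi}/\mu-1)$. Since $\xi$ is odd in $y$, we have $\int d\bar\phi=0$. By $1$-periodicity of the phases, $\int d\phi=0$. Hence $d$ is horizontal and $\mathcal R(\phi,d)=\phi e^{i\xi}$.

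Moreover, $\|d\|_1\lesssim\varepsilon$, and $n=2(\cos\xi/\mu-1)$ satisfies $\kappa\|n\|^2\lesssim\varepsilon^2$ by (6.2). As $r=0$, we obtain
$$g(d)+\tfrac12H(d,d)=a(\phi,d)+\tfrac12b(d,d)+\tfrac\kappa4\|n\|^2\lesssim\varepsilon^2 .$$
This is condition (M) if $C$ is large enough. ∎

## 7. Conclusion

For the quartic interaction on an interval with Neumann or Bloch conditions, the Riemannian Newton method is locally robust in $\kappa$ for one orbital. For two orbitals, a uniform spectral gap and a uniformly positive Hessian at the ground state do not suffice. With the polar or qR retraction, uniform quadratic convergence requires a residual tolerance of order $\kappa^{-1/2}$, and a fixed tolerance can lead to polynomially many steps. The update (5.2) of the mean-field potential removes this effect for the initial guesses constructed here.

We have not shown that the exponents $1/4$ and $1/10$ are optimal, nor that a practical method attains the exponent $1/6$. Theorem 3.1 uses that there are exactly two orbitals. The corresponding questions for more orbitals, Dirichlet conditions, and the Hartree interaction are not settled here.
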